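# Sharp Discretization Error of Collision Probabilities for Second-Order Systems with Nondegenerate Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-aware planning requires the probability that a continuous-time system collides, but computation takes place on a time grid. For second-order systems, Frey, Steiner and How proved that piecewise-linear extrapolation recovers this probability as the mesh $\delta$ tends to zero. They gave no rate, and they conjectured that the "jump-out" terms omitted from their time-additive estimate vanish. We determine the order of both errors. We assume smooth constraints, linear growth of the closed-loop drift, a regular initial law, and control-independent Lipschitz noise that is nondegenerate in the velocity normal to each constraint. The policy may be discontinuous and history-dependent, and the safe set may have corners. The extrapolation error is $O(\delta^{3/2})$, and a double integrator shows that this is optimal. The jump-out terms are $O(\delta^{1/2})$. On uniform grids, when only one constraint is active at the first exit, we find their exact leading coefficient. The conjecture therefore holds in this class, although we show that it is false in general. Omitting these terms underestimates the risk, and a small modification gives a time-additive estimate with error $O(\delta^{3/2})$.

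## I. Introduction

A planner that enforces a risk tolerance needs to know how accurate its risk estimate is. Convergence under grid refinement does not say how fine the grid must be, or whether the remaining error is on the safe side. This paper studies these questions for the approximation of Frey, Steiner and How [1].

Consider the system
$$dx(t)=f(x(t),u(t))\,dt+G(x(t))\,dw(t),\qquad 0\le t\le T. \tag{1}$$
Here $w$ is a Brownian motion for a filtration $(\mathcal G_t)$ satisfying the usual conditions, $x$ is adapted, and the control $u$ is progressively measurable. Output feedback is included, and no Markov property is assumed.

The safe set is defined by continuous constraints $g_j(x)\le0$, $j=1,\dots,m$. Write $y_j(t)=g_j(x(t))$, let $\mathbf y$ be the stacked vector, and let $O^-$ be the closed non-positive orthant. The risk is
$$F=P\big(\mathbf y(t)\notin O^-\text{ for some }t\in[0,T]\big). \tag{2}$$
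As in [1], control and noise act on the constraints only through their second derivatives.

**Assumption 1.** For each $j$ we have $\dot y_j(t)=v_j(t):=h_j(x(t))$, where $h_j\in C^2$ and its derivatives of order at most two grow at most polynomially.

The next assumption limits the size of the feedback but requires no regularity of it.

**Assumption 2.** The map $G$ is Lipschitz. There is a $\mathcal G_0$-measurable $\xi\ge1$ such that, with $\Lambda_t=\xi+\max_{s\le t}|x(s)|$, the variable $\Lambda_0$ has all moments and $|f(x(t),u(t))|\le C\Lambda_t$.

Finally, the noise must excite each $v_j$ near the corresponding boundary.

**Assumption 3.** There are $\eta>0$ and $0<\sigma_-\le\sigma_+$ such that, for each $j$:

1. $\sigma_j(x):=|G(x)^\top\nabla h_j(x)|$ lies in $[\sigma_-,\sigma_+]$ whenever $|g_j(x)|\le\eta$;
2. for every $q\ge0$, the measure $E[\Lambda_0^q;\,(y_j(0),v_j(0))\in\cdot\,]$ has a bounded density on $[-\eta,\eta]\times\mathbb R$.

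The second condition is automatic if the system starts with $y_j(0)<-\eta$.

Take a partition $0=t_0<\dots<t_K=T$ with steps $\delta_k=t_{k+1}-t_k\le\delta$. The approximation of [1] is
$$\hat{\mathbf y}(t)=\mathbf y(t_k)+(t-t_k)\mathbf v(t_k),\qquad t\in[t_k,t_{k+1}), \tag{3}$$
with $\hat{\mathbf y}(T)=\mathbf y(T)$. Let $F_{\hat y}$ be the probability that $\hat{\mathbf y}$ leaves $O^-$. The main theorem of [1] states that $F_{\hat y}\to F$, provided that no $\max_t y_j(t)$ has an atom at zero. Its proof bounds the path error by $O(\delta^{1/4})$ outside an event of probability $O(\delta^{1/4})$, and gives no rate for the risk.

Under Assumptions 1–3 we prove
$$|F_{\hat y}-F|\le C\delta^{3/2}.$$
Our assumptions on smoothness, growth, noise and the initial law are stronger than those of [1]. Some strengthening is necessary, because the hypotheses of [1] allow arbitrarily slow convergence. On the other hand, we do not need the Lipschitz condition on $h_j$ imposed there, and the no-atom hypothesis becomes a conclusion. All results concern the exact law of the sampled states; errors from approximating that law are not treated.

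Section II reviews earlier work. Section III reduces the error to the probability of a near miss, and Section IV gives the rate and its optimality. Section V treats the jump-out terms. Section VI gives examples, including a counterexample to the conjecture of [1] as originally stated. Proofs are in the Appendix.

## II. Related Work

### A. Direct Risk Estimates

Boole's inequality gives a time-additive bound in discrete time [2]. Ariu et al. [3] and Patil and Tanaka [4] obtain continuous-time upper bounds when the position deviation is a Brownian motion. The closest work is [1], from which we take the second-order setting, the process (3), and the first-exit decomposition of the risk.

### B. Discretized Exit Times

When noise acts directly across the boundary, discrete monitoring has error of order $\delta^{1/2}$. Gobet [5] proved this for elliptic diffusions. Gobet and Menozzi [6], [7] treated hypoelliptic diffusions and non-Markov Itô processes under a non-characteristic boundary condition. Bouchard, Geiss and Gobet [8] obtained the corresponding rate for exit times.

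For uniformly elliptic systems, the adaptive schemes of Hoel and Ragunathan [9] approximate exit times with order up to $3/2-\varepsilon$. Modali and Tanaka [10] transfer such rates to the failure indicator, obtaining order $3/4-\varepsilon$ under a linear terminal anti-concentration bound.

These results do not cover Assumption 1, under which the entire boundary is characteristic. We know of no earlier sharp rate for this class of systems.

### C. Integrated Brownian Motion

The local model for a grazing trajectory is integrated Brownian motion, whose hitting law was studied by McKean [11]. Its survival exponent $1/4$ appears in Sinai [12]. The harmonic function that we use is due to Groeneboom, Jongbloed and Wellner [13]. Denisov and Wachtel [14] bounded its derivatives and used it as an approximate martingale for integrated random walks, an idea that we adapt. Splitting the path at its maximum, as in our lower bounds, appears in [15]. Kim and Weidner [16] study the related PDE regularity at the grazing set.

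Our density estimates build on the coefficient-freezing idea of Fournier and Printems [17]. The crossing identity behind Section V is a weighted Rice formula [18]. We prove the versions needed here, since the closed loop is neither Gaussian nor Markov.

## III. How Near Misses Arise

Write $\operatorname{osc}_I X=\sup\{|X_t-X_s|:s,t\in I\cap[0,T]\}$. The argument applies to the following class of collision checks.

**Definition 1.** A *$\delta$-monitor* consists of a set $S\subset[0,T]$ and readings $\tilde y_j(t)$ for $t\in S$. The set contains $0$ and $T$ and has a point within distance $\delta$ of every time. The readings satisfy
$$|\tilde y_j(t)-y_j(t)|\le\delta\operatorname{osc}_{[t-\delta,t]}v_j. \tag{4}$$
The monitor reports a collision if some reading is positive.

The process (3) is a $\delta$-monitor with $S=[0,T]$. Checking $\mathbf y$ only at grid points is another.

For the rest of this section, fix $j$ and drop it from the notation. Put $Z_t=(y_t,v_t)$ and $M=\max_{[0,T]}y$. We say that $y$ has a *$\delta$-near miss* if, for some $t\in[0,T]$,
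$$-2\delta\omega\le y_t\le M\le2\delta\omega,\qquad\text{where }\omega=\sqrt\delta+\operatorname{osc}_{[t-2\delta,t+2\delta]}v. \tag{5}$$
This includes both narrow escapes and shallow violations.

**Lemma 1.** Under Assumption 1, if a $\delta$-monitor gives the wrong verdict, then some constraint has a $\delta$-near miss.

Away from the ends of the horizon, a near miss requires $Z$ to approach the origin and then escape. We measure the approach with the boxes
$$Q_r(a,b)=\{(y,v):|y-a|\le r^3,\ |v-b|\le r\},\qquad Q_r=Q_r(0,0).$$

**Lemma 2 (Approach).** Under Assumptions 1–3, for each $q\ge0$ there is $C$ such that, for all $r>0$,
$$\int_0^T(T-t)^{-1/4}\,E\Big[\Lambda_t^q;\ Z_t\in Q_r,\ \max_{[0,t]}y\le r^3\Big]dt\le Cr^{9/2}.$$

**Lemma 3 (Escape).** Under Assumptions 1–3, there are $C,q$ such that, for all $s<T$ and $r>0$, on the event $\{Z_s\in Q_r\}$,
$$P\Big(\max_{[s,T]}y\le r^3\,\Big|\,\mathcal G_s\Big)\le C\Lambda_s^q\,r^{1/2}(T-s)^{-1/4}.$$

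The relevant scale is $r=\sqrt\delta$. There are about $r^{-2}$ time windows, so these estimates combine to give $r^{-2}r^{9/2}r^{1/2}=\delta^{3/2}$.

## IV. The Error of the Piecewise-Linear Approximation

### A. Convergence Rate

Our main result bounds a single event that does not depend on the partition.

**Proposition 1.** Under Assumptions 1–3, there is $C$ such that, for every $\delta>0$,
$$P(\text{some constraint has a }\delta\text{-near miss})\le C\delta^{3/2}.$$
Outside this event, all $\delta$-monitors give the correct verdict.

**Corollary 1.** Under Assumptions 1–3, every partition of mesh at most $\delta$ satisfies
$$|F_{\hat y}-F|\le C\delta^{3/2}.$$
Moreover, $P(|\max_t y_j(t)|\le\varepsilon)\le C\varepsilon$ for all $j$ and $\varepsilon>0$.

The second claim follows by taking $\varepsilon=2\delta^{3/2}$ and letting $t$ be a maximizer in (5). Neither claim restricts the number of steps or the way the constraints intersect.

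### B. Optimality

**Proposition 2.** Consider $dy=v\,dt$, $dv=dw$ on $[0,1]$ with the constraint $y\le0$. Let $y_0$ and $v_0$ be independent of each other and of $w$, and uniform on $[-4L,0]$ and $[L,2L]$ respectively. For sufficiently large $L$, there is $c>0$ such that on every uniform partition:

1. $F_{\hat y}-F\ge c\delta^{3/2}$;
2. every rule that decides from the sampled states $(y_{t_k},v_{t_k})_{k\le K}$ whether a collision occurred errs with probability at least $c\delta^{3/2}$.

This system satisfies Assumptions 1–3, so the exponent $3/2$ cannot be increased.

## V. Computing the Risk Additively

Let $J$ be the probability that, for some $k\ge1$, the process $\hat{\mathbf y}$ stays in $O^-$ on $[0,t_k)$ while $\mathbf y(t_k)\notin O^-$. This is the sum of the jump-out terms in [1, Sec. IV]. It is conjectured there that $J\to0$ whenever the expected number of exits is finite. On that basis, [1, Sec. V] adopts the time-additive estimate $\hat F=F_{\hat y}-J$.

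### A. The Size of the Jump-Out Terms

Let $\tau=\inf\{t\le T:\mathbf y(t)\notin O^-\}$, with $\inf\emptyset=\infty$.

**Proposition 3.** Let Assumptions 1–3 hold.

1. Every partition of mesh at most $\delta$ satisfies $J\le C\sqrt\delta$.
2. Suppose that, almost surely on $\{0<\tau<T\}$, exactly one index $j_*$ has $y_{j_*}(\tau)=0$. Then, along uniform partitions,
$$\frac J{\sqrt\delta}\longrightarrow\kappa:=\frac1{\sqrt{6\pi}}\,E\left[\frac{\sigma_{j_*}(x(\tau))}{v_{j_*}(\tau)};\ 0<\tau<T\right]. \tag{6}$$
The constant $\kappa$ is finite, and it is positive if $P(0<\tau<T)>0$.

Combining this with Corollary 1 gives the leading error of $\hat F$.

**Corollary 2.** Under the hypotheses of Proposition 3(2), along uniform partitions,
$$\hat F=F-\kappa\sqrt\delta+o(\sqrt\delta).$$

When $\kappa>0$, omitting $J$ thus loses a full order of accuracy and underestimates the risk on all sufficiently fine uniform grids.

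### B. An Estimate Without Jump-Out Terms

Let $\mathbf e_k=\mathbf y(t_k)+\delta_k\mathbf v(t_k)$ be the extrapolated endpoint of step $k$, and define
$$\tilde F=P(\mathbf y(0)\notin O^-)+\sum_{k=0}^{K-1}P\big(\mathbf y(0),\mathbf e_0,\dots,\mathbf e_{k-1}\in O^-,\ \mathbf e_k\notin O^-\big). \tag{7}$$
Each summand integrates the same indicator of $x(t_k)$ as in [1]. The difference is that probability mass is removed only when it has been counted.

The sum (7) is the alarm probability of the $\delta$-monitor that reads $\mathbf y(0)$ at time $0$ and $\mathbf e_k$ at time $t_{k+1}$. Under Assumptions 1–3, Proposition 1 therefore gives $|\tilde F-F|\le C\delta^{3/2}$.

## VI. Examples

**The Dubins car.** In the system of [1], the planar velocity receives isotropic noise of intensity $0.05$. A position constraint then has $\sigma_j=0.05|\nabla g_j|$. Assumptions 1 and 3 hold for half-plane and disc constraints, with either a strictly safe deterministic start or a nondegenerate Gaussian start.

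Suppose the controller is affine, with bounded coefficients, in finitely many observations $x(s_i)+\nu_i$ with independent Gaussian errors. Include the $\nu_i$ in $\mathcal G_0$ and take $\xi=1+\max_i|\nu_i|$. Then Assumption 2 holds as well.

The next two examples are noiseless double integrators on $[0,1]$, with $\delta=1/K$. Both satisfy the hypotheses of [1].

**Arbitrarily slow convergence.** Let $y(t)=Y-(t-\frac12)^2$, where $Y$ is bounded and atomless. Concavity gives $\hat y\ge y$. For even $K$, the tangent drawn at $\frac12-\delta$ rises to $Y+\delta^2$. Hence
$$F_{\hat y}-F\ge P(-\delta^2<Y\le0),$$
and the right side can tend to zero arbitrarily slowly.

**Failure of the conjecture.** Let $y(t)=t^2-\frac12$, which exits exactly once. The Pell equation $K^2+1=2k^2$ has infinitely many solutions, such as $(K,k)=(7,5)$ and $(41,29)$. For each of them,
$$y(t_k)=\delta^2/2>0,\qquad\hat y(t_k-)=y(t_k)-\delta^2<0.$$
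Since $\hat y$ is nondecreasing, $J=1$ along these partitions.

## VII. Conclusion

Under Assumptions 1–3, piecewise-linear extrapolation approximates the collision probability with the optimal order $3/2$. Omitting the jump-out terms can reduce the order to $1/2$, while (7) retains both order $3/2$ and time-additivity.

Like $\hat F$, the estimate (7) involves the law of the surviving trajectories. We have not analyzed the further approximations of that law proposed in [1], namely `ival_safe` and `ival_gauss`. Approximating it efficiently at the accuracy established here is a natural next problem.

## Appendix

### A. Densities Near a Constraint Boundary

Assumptions 1–3 are in force, and $j$ is fixed unless stated otherwise. Constants $C,c,q$ may change from line to line. An event is *negligible* in a small parameter $r$ if its probability is $O(r^N)$ for every $N$, uniformly in the times and box centers involved. By Cauchy–Schwarz, a variable whose $L^2$ norm is polynomially bounded in $1/r$ contributes $O(r^N)$ on such an event.

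Itô's formula gives $dv_t=\mu_t\,dt+\Sigma_t^\top dw_t$, where $\Sigma_t=(G^\top\nabla h)(x(t))$ and $|v_t|+|\mu_t|+|\Sigma_t|\le C\Lambda_t^q$. Let $\sigma_t$ be $|\Sigma_t|$ clipped to $[\sigma_-,\sigma_+]$. Then $\sigma_t=|\Sigma_t|$ whenever $|y_t|\le\eta$.

The process *frozen at $s$* is $\bar Z=(\bar y,\bar v)$, defined for $t\ge s$ by
$$\bar v_t=v_s+\Sigma_s^\top(w_t-w_s),\qquad\bar y_t=y_s+\int_s^t\bar v.$$

The Burkholder–Davis–Gundy (BDG) and Gronwall inequalities give $E[\Lambda_T^p\mid\mathcal G_s]\le C\Lambda_s^p$ for $p\ge2$. They also give (8) below for $X=x$ and $X=w$. We have $\Lambda_t-\Lambda_s\le\operatorname{osc}_{[s,t]}x$, and the maps $h$ and $G^\top\nabla h$ are locally Lipschitz with polynomially growing constants. Hence
$$E\big[(\operatorname{osc}_{[s,t]}X)^p\mid\mathcal G_s\big]\le C\Lambda_s^q(t-s)^{p/2},\qquad X\in\{x,w,\Lambda,v,\Sigma,\sigma\}. \tag{8}$$
Applying BDG to $v-\bar v=\int\mu\,dt+\int(\Sigma-\Sigma_s)^\top dw$ gives
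$$E\big[\max_{[s,t]}|v-\bar v|^p\mid\mathcal G_s\big]\le C\Lambda_s^q(t-s)^p. \tag{9}$$
In both bounds, $C$ and $q$ depend on $p$.

On $\{|y_s|\le\eta\}$, the conditional density of $\bar Z_{s+\ell}$ given $\mathcal G_s$ is $\Gamma_\ell^{\sigma_s}(Z_s,\cdot)$, where
$$\Gamma_\ell^\sigma((y,v),(a,b))=\frac{\sqrt3}{\pi\sigma^2\ell^2}\exp\left(-\frac{(b-v)^2}{2\sigma^2\ell}-\frac{6(a-y-\ell(v+b)/2)^2}{\sigma^2\ell^3}\right).$$
This kernel integrates to one in either argument and is at most $C\Gamma_\ell^{\sigma_+}$. It equals $\ell^{-2}$ times a nondegenerate Gaussian function of
$$\ell^{-1/2}(b-v)\quad\text{and}\quad\ell^{-3/2}(a-y-\ell b). \tag{10}$$
The same is true with $\ell v$ in place of $\ell b$.

**Lemma 4.** For $0\le\beta<4$ and $\eta'<\eta$, we have $P(Z_t\in Q_r(a,b))\le Cr^\beta$, uniformly in $t\in[0,T]$, $r>0$, $|a|\le\eta'$ and $b\in\mathbb R$.

*Proof.* The claim is trivial for $\beta=0$. Suppose it holds for some $\beta<4$ and all $\eta'<\eta$. Fix a small $\varepsilon>0$. For small $r$, put $R=r^{4/5}$ and $\ell=\min(t,R^2)$, and freeze at $s=t-\ell$. By (8) and (9), outside a negligible event,
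$$\max_{[s,t]}|v-\bar v|\le r^{7/5},\qquad\operatorname{osc}_{[s,t]}v\le R^{1-\varepsilon},\qquad\max_{[0,T]}|v|\le1/r.$$
When these bounds hold, $Z_t\in Q_r(a,b)$ implies $\ell|b|\le2r^{3/5}$ and
$$|y_s|\le\eta,\qquad Z_s\in Q_{2R^{1-\varepsilon}}(a-\ell b,b),\qquad\bar Z_t\in Q_{2r}(a,b).$$

If $s=0$, this has probability at most $Cr^4$, by the initial density bound and the properties of $\Gamma$. Otherwise $\ell=R^2$. Conditioning on $\mathcal G_s$ and using the induction hypothesis with a slightly larger $\eta'$ bounds the probability by
$$C(r/R)^4R^{(1-\varepsilon)\beta}=Cr^{\frac45(1+(1-\varepsilon)\beta)}.$$
The iterates of $\beta\mapsto\frac45(1+\beta)$ increase to $4$, and $\varepsilon$ is arbitrary. ∎

Call a continuous adapted process $W$ a *weight* if $0\le W_t\le C\Lambda_t^q$ and $\|W_t-W_s\|_p\le C_p|t-s|^{1/2}$ for every finite $p$. Examples are $\Lambda^q$, $\sigma$ and $1+v^2$. Products of weights are weights.

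**Lemma 5.** For a weight $W$ and $t\in[0,T]$, the measure $E[W_t;Z_t\in\cdot\,]$ has a density $D_t^W(a,b)$ on the strip $|a|<\eta/2$. It satisfies $D_t^W(a,b)\le C/(1+b^2)$ uniformly in $t$, and it is jointly continuous in $(t,a,b)$ for $t>0$.

*Proof.* The case $t=0$ follows from Assumption 3. For $z=(a,b)$ in the strip and $0<\ell\le t$, define
$$D_{t,\ell}(z)=E\big[W_{t-\ell}\,\Gamma_\ell^{\sigma_{t-\ell}}(Z_{t-\ell},z)\big].$$
We claim that
$$|D_{t,\ell}(z)-D_{t,\ell/2}(z)|\le C\ell^{1/4}. \tag{11}$$
Only small $\ell$ needs proof. Put $s=t-\ell$, $s'=t-\ell/2$, $R=\ell^{1/2-\varepsilon}$ and $\mathcal A=\{Z_s\in Q_R(a-\ell b,b)\}$.

Outside a negligible event, $\operatorname{osc}_{[s,s']}v\le R/2$. On $\mathcal A^c$, this implies
$$|v_{s'}-b|\ge R/2\quad\text{or}\quad|a-y_{s'}-\ell b/2|\ge R^3-\ell R\ge R^3/2.$$
By (10), $\mathcal A^c$ contributes $O(\ell^N)$ to both terms of (11). If $|b|>\ell^{-1/2}$, the event $\mathcal A$ is itself negligible.

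Otherwise $|a-\ell b|\le3\eta/4$ and $\mathcal A\subset\{|y_s|\le\eta\}$. Freeze at $s$. By the Chapman–Kolmogorov identity, the contribution of $\mathcal A$ to the difference is
$$E\Big[W_s\Gamma_{\ell/2}^{\sigma_s}(\bar Z_{s'},z)-W_{s'}\Gamma_{\ell/2}^{\sigma_{s'}}(Z_{s'},z);\ \mathcal A\Big].$$
The differences in the weight, in $\sigma$, and in the scaled variables (10) are $O(\ell^{1/2})$ in every $L^p$. The integrand is therefore $O(\ell^{-3/2})$ in every $L^p$. Hölder's inequality and Lemma 4 give the bound $C\ell^{-3/2}R^{4-\varepsilon}$, which proves (11) for small $\varepsilon$.

Thus $D_{t,2^{-n}\ell}$ converges uniformly on the strip as $n\to\infty$. The corresponding measures converge weakly to $E[W_t;Z_t\in\cdot\,]$. The limit is therefore a density $D_t^W$, and $|D_t^W-D_{t,\ell}|\le C\ell^{1/4}$. Joint continuity follows because each $D_{t,\ell}$ is jointly continuous for $t\ge\ell$.

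To prove boundedness, take $\ell=t$. The event $|y_0|\le\eta$ contributes at most $C$ to $D_{t,t}$, by Assumption 3. On $|y_0|>\eta$, we have $|a-y_0-tv_0|\ge\eta/4$ except on an event negligible in $t$, so this contribution is also bounded. Finally, applying the bound to the weight $W(1+v^2)$ gives the decay in $b$. ∎

We record one consequence. For fixed $B$, whenever $0\le\ell'\le\ell$ and $0\le s<s+\ell\le T$,
$$P\Big(|y_s+\ell'v_s|\le B\ell\big(\sqrt\ell+\operatorname{osc}_{[s,s+\ell]}v\big)\Big)\le C\ell^{3/2}. \tag{12}$$
To see this, first note that
$$E[\Lambda_s^q;\ |y_s+\ell'v_s|\le\varepsilon]\le C(\varepsilon+\ell^2).$$
This is trivial for $\varepsilon\ge\eta/4$. For smaller $\varepsilon$, discard the negligible event $\ell|v_s|\ge\eta/4$ and integrate the density from Lemma 5.

Now split according to whether $1+\ell^{-1/2}\operatorname{osc}_{[s,s+\ell]}v$ lies in $[2^i,2^{i+1})$, for $i\ge0$. By (8), this has conditional probability at most $C\Lambda_s^q4^{-i}$ given $\mathcal G_s$. The left side of (12) is then at most $C\sum_i4^{-i}(2^i\ell^{3/2}+\ell^2)$, as required.

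### B. Two Barrier Functions

Let $\mathcal L_\sigma=v\partial_y+\frac12\sigma^2\partial_v^2$ and $\rho(y,v)=(y^2+v^6)^{1/6}$. For $y<0$, put $\zeta=-v/(6|y|)^{1/3}$ and define
$$\Theta(\zeta)=e^{2\zeta^3/3}\big(\zeta\operatorname{Ai}(\zeta^2)-\operatorname{Ai}'(\zeta^2)\big),\qquad\phi=|y|^{1/6}\Theta(\zeta),\qquad\psi=-\partial_y\phi.$$
Up to normalization and reflection, $\phi$ is the function of [13], written in terms of the Airy function. We verify the properties that we use.

From $\operatorname{Ai}''(s)=s\operatorname{Ai}(s)$ we obtain
$$\Theta'=e^{2\zeta^3/3}\operatorname{Ai}(\zeta^2)>0,\qquad\Theta''=4\zeta^2\Theta'-2\zeta\Theta.$$
The second identity says that $\mathcal L_1\phi=0$. Differentiating in $y$ gives $\mathcal L_1\psi=0$. Since $\Theta(-\infty)=0$, we have $\Theta>0$, and
$$\psi=\tfrac16|y|^{-5/6}(\Theta-2\zeta\Theta')=\tfrac16|y|^{-5/6}e^{4\zeta^3/3}\Theta(-\zeta)>0.$$
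The derivative of $\Theta-2\zeta\Theta'$ at zero is $-\operatorname{Ai}(0)\ne0$. Consequently,
$$\phi\ge c|y|^{1/6}\ \text{ if }v\le0,\qquad|\partial_v\psi|\ge c|y|^{-7/6}\ \text{ if }|\zeta|\text{ is small}. \tag{13}$$

The Airy expansions [19] give a termwise differentiable expansion $\Theta(\zeta)\sim\zeta^{1/2}\sum_{n\ge0}c_n\zeta^{-3n}$ as $\zeta\to+\infty$. In that regime $\phi\sim|v|^{1/2}\sum_n c_n'(y/v^3)^n$. As $\zeta\to-\infty$, the function $\Theta$ and its derivatives decay faster than every power. Every derivative of $\phi$ is therefore bounded on $\{\rho=1,\ y<0\}$.

Set $\phi^\sigma(z)=\phi(z/\sigma)$ and $\psi^\sigma(z)=\psi(z/\sigma)$. Both are annihilated by $\mathcal L_\sigma$. Homogeneity under $(y,v)\mapsto(\lambda^3y,\lambda v)$ gives, for $\sigma\in[\sigma_-,\sigma_+]$,
$$|\partial_y^i\partial_v^k\partial_\sigma^l\phi^\sigma|\le C\rho^{1/2-3i-k},\qquad|\partial_y^i\partial_v^k\partial_\sigma^l\psi^\sigma|\le C\rho^{-5/2-3i-k}. \tag{14}$$

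### C. Proofs of the Results in Sections III–V

**Lemma 1**

*Proof.* A false alarm gives a constraint and a time $t$ with $M\le0<\tilde y(t)$. Then (4) implies (5).

For a missed collision, take a constraint with $M>0$ and a maximizer $t$. If $t\in\{0,T\}$, then $t\in S$, and (4) gives $M\le\delta\omega$. Otherwise $v_t=0$. Choose $t'\in S$ with $|t'-t|\le\delta$. Since $\tilde y(t')\le0$, we obtain $M\le y_{t'}+\delta\omega\le2\delta\omega$. ∎

**Lemma 2**

*Proof.* It suffices to treat small $r$.

*Step 1: a strict supersolution.* Put $Z_t'=(y_t-Ar^3,v_t)$, with a constant $A\ge2$. While $y_t\le r^3$, this point lies in the half-plane $H=\{y\le-r^3\}$, where $\rho\ge r$.

If $Z_t\in Q_r$, the value of $\zeta$ at $Z_t'/\sigma$ is $O(A^{-1/3})$. Fix $A$ large enough that (13) gives $|\partial_v\psi^\sigma(Z_t')|\ge cr^{-7/2}$ in this case. For a small constant $c_0>0$, the function
$$\Psi^\sigma=\psi^\sigma-c_0r^{5/2}(\psi^\sigma)^2$$
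is nonnegative on $H$. It satisfies there the same bounds (14) as $\psi^\sigma$, uniformly in $r$. Also,
$$\mathcal L_\sigma\Psi^\sigma(Z_t')=-c_0r^{5/2}\sigma^2\big(\partial_v\psi^\sigma(Z_t')\big)^2\le-cr^{-9/2}\mathbf 1\{Z_t\in Q_r\}. \tag{15}$$

*Step 2: averaging at each scale.* Let $R_n=2^{-n}R_0$, where $R_0^3=\eta/2$. Choose a smooth nonincreasing function $\chi$ that equals one on $[0,\frac12]$ and zero on $[1,\infty)$. For $n\ge0$, put
$$\Psi_n^\sigma=\big(\chi(\rho/R_n)-\chi(\rho/R_{n+1})\big)\Psi^\sigma.$$
On $H$, these functions are nonnegative, supported in $R_n/4\le\rho\le R_n$, and sum to $\chi(\rho/R_0)\Psi^\sigma$. Only finitely many are nonzero there.

Let $\theta(t)=(T-t)^{-1/4}$ and $U_t=\theta(t)\Lambda_t^q$. Extend $\theta$, $U$ and $\sigma$ to negative times by their values at zero. Let $U_t^n$ and $\sigma_t^n$ be the averages of $U$ and $\sigma$ over $[t-R_n^2,t]$. These averages are adapted and absolutely continuous on $[0,T]$. Set
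$$\Delta_n(t)=|U_t^n-U_t|+R_n^2|\dot U_t^n|+U_t^n\big(|\sigma_t^n-\sigma_t|+R_n^2|\dot\sigma_t^n|+R_n|\mu_t|\big).$$
By (8), for every $p$,
$$\|\Delta_n(t)\|_p\le C\big(R_n\theta(t)+\theta(t)-\theta(t-R_n^2)\big).$$
The integral of $\theta(t)-\theta(t-R_n^2)$ over $[0,T]$ is at most $CR_n^{3/2}$. Hence $\int_0^T\|\Delta_n(t)\|_p\,dt\le CR_n$.

*Step 3: Itô's formula.* Work on $\{y_0\le r^3\}$, up to the time $\nu=T\wedge\inf\{t:y_t>r^3\}$. Define
$$\Phi_t=\sum_nU_t^n\,\Psi_n^{\sigma_t^n}(Z_t')\ge0.$$
On the support of each summand, $|y_t|\le\eta$, so $|\Sigma_t|=\sigma_t$. For fixed $r$, the stochastic integrand of $\Phi$ is bounded by a constant times $\Lambda_T^q$. Its stochastic integral is therefore a martingale.

The drift of the $n$th summand is
$$U^n\mathcal L_{\sigma_t}\Psi_n^{\sigma^n}+U^n\mu\,\partial_v\Psi_n^{\sigma^n}+\dot U^n\Psi_n^{\sigma^n}+U^n\dot\sigma^n\partial_\sigma\Psi_n^{\sigma^n}.$$
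By (14), it differs from $U_t\mathcal L_{\sigma_t}\Psi_n^{\sigma_t}$ by at most
$$CR_n^{-9/2}\Delta_n(t)\,\mathbf 1\{\rho(Z_t')\le R_n\}.$$
For large $p$, Lemma 4 gives $P(\rho(Z_t')\le R_n)^{1-1/p}\le CR_n^{15/4}$. By Hölder's inequality, the expected time integral of this error is at most $CR_n^{-9/2+1+15/4}=CR_n^{1/4}$. These bounds are summable in $n$.

The main terms sum to $U_t\mathcal L_{\sigma_t}(\chi(\rho/R_0)\Psi^{\sigma_t})$. By (14) and (15), this is at most
$$CU_t-cr^{-9/2}U_t\mathbf 1\{Z_t\in Q_r\}.$$
Lemma 4 also gives $E\Phi_0\le C\sum_nR_n^{-5/2+15/4}\le C$. Therefore
$$0\le E\Phi_\nu\le C-cr^{-9/2}E\int_0^\nu U_t\mathbf 1\{Z_t\in Q_r\}\,dt,$$
which proves the lemma. ∎

**Lemma 3**

*Proof.* Again take $r$ small. Shift time so that $s$ becomes $0$, and write $T'=T-s$. All probabilities below are conditional on the information at this initial time. Let $\bar Z$ be the process frozen there, and let $\sigma$ be its noise intensity.

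*Step 1: a Gaussian comparison process.* Given a constant $B\ge0$, define
$$\tilde v_t=\bar v_t-B(t+r^2)^{4/5},\qquad\tilde y_t=y_0-2r^3+\int_0^t\tilde v.$$
Let $\tilde\tau$ be the first zero of $\tilde y$, and put $\pi(t)=P(\tilde\tau>t)$. We claim that, for a constant $t_*\in(0,1]$,
$$\pi(t)\le Cr^{1/2}t^{-1/4},\qquad0<t\le t_*. \tag{16}$$

Put $\Pi=\sup_{t\le t_*}t^{1/4}\pi(t)$, which is finite. Initially, $\tilde y_0\in[-3r^3,-r^3]$ and $\phi^\sigma(\tilde Z_0)\le Cr^{1/2}$. The drift of $\tilde v$ has absolute value at most $Bt^{-1/5}$. Conditioning at time $t/2$ and using the Gaussian density gives
$$E[|\tilde v_t|^{-1/2};\ \tilde\tau>t]\le Ct^{-1/4}\pi(t/2)\le C\Pi t^{-1/2}.$$
By (14), $|\partial_v\phi^\sigma|\le C|v|^{-1/2}$. Itô's formula, localization and Fatou's lemma therefore give, for every stopping time $\nu\le t_*$,
$$E[\phi^\sigma(\tilde Z_\nu);\ \nu<\tilde\tau]\le Cr^{1/2}+C\Pi\int_0^{t_*}t^{-7/10}dt\le C\big(r^{1/2}+\Pi t_*^{3/10}\big).$$

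Fix $\varepsilon>0$ and $t\le t_*$, and put $d=\varepsilon t^{3/2}$. Suppose first that $d>3r^3$. Survival until $t$ requires either $|\tilde y_t|\le d$ or a visit to $-d$ before $t$.

In the first case, conditioning at $t/2$ bounds the probability by $C\varepsilon\pi(t/2)$. In the second case, $\tilde v\le0$ at the first visit, so $\phi^\sigma\ge cd^{1/6}$ there by (13). The preceding stopping-time bound then yields
$$t^{1/4}\pi(t)\le C\varepsilon\Pi+C\varepsilon^{-1/6}\big(r^{1/2}+\Pi t_*^{3/10}\big).$$
This also holds when $d\le3r^3$, because then $t^{1/4}\le C\varepsilon^{-1/6}r^{1/2}$. Choose first $\varepsilon$ and then $t_*$ small enough to absorb the terms containing $\Pi$. This proves (16).

*Step 2: transfer to the controlled process.* Let $s_n=(2^n-1)r^2$ and $\ell_n=s_{n+1}-s_n=s_n+r^2$. Call the interval $[s_n,s_{n+1}]$ *good* if, on it:

- $v$ differs by at most $\ell_n^{4/5}$ from the velocity frozen at $s_n$;
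- the oscillations of $w$, $\Sigma$ and $\Lambda$ are each at most $\ell_n^{2/5}$.

By (8), (9) and Markov's inequality, the interval is bad with conditional probability at most $C\Lambda_{s_n}^q\ell_n$, given the past at $s_n$.

Suppose that $s_n\le1$ and the first $n$ intervals are good. Then $\Lambda_{s_n}\le\Lambda_0+C$, and $|\Sigma_{s_k}-\Sigma_0|\le C\ell_k^{2/5}$ for $k\le n$. For $k<n$, the difference $v-\bar v$ therefore changes by at most $C\ell_k^{4/5}$ within interval $k$. Summing gives
$$|v_t-\bar v_t|\le B(t+r^2)^{4/5},\qquad t\le s_n,$$
for an absolute constant $B$. Use this $B$ in Step 1. Then $\tilde y\le y-2r^3$ on $[0,s_n]$, so $\max_{[0,s_n]}y\le r^3$ implies $\tilde\tau>s_n$.

Let $N$ be maximal with $s_N\le t_*\wedge T'$. Then $\ell_N\ge\frac12(t_*\wedge T')\ge cT'$. By (16), $\pi(s_n)\le Cr^{1/2}\ell_n^{-1/4}$ for $n\le N$, the case $n=0$ being trivial. Splitting at the first bad interval gives
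$$P\Big(\max_{[0,T']}y\le r^3\Big)\le\pi(s_N)+C\Lambda_0^q\sum_{n<N}\pi(s_n)\ell_n\le C\Lambda_0^q\,r^{1/2}(T')^{-1/4}.$$
This is the claim. ∎

**Proposition 1**

*Proof.* By a union bound, it suffices to treat one constraint. We may assume $\delta\le T/20$. Let $t$ and $\omega$ satisfy (5). If $t+\delta\le T$, then
$$2\delta\omega\ge y_{t+\delta}\ge y_t+\delta v_t-\delta\omega,$$
so $v_t\le5\omega$. Similarly, $v_t\ge-5\omega$ if $t\ge\delta$.

*Near the endpoints.* If $t<3\delta$, put $\omega'=\sqrt\delta+\operatorname{osc}_{[0,5\delta]}v$. Then $v\le6\omega'$ on $[0,t]$, and (5) gives $|y_0|\le20\delta\omega'$.

If $t>T-8\delta$, put $s=T-10\delta$ and $\omega'=\sqrt\delta+\operatorname{osc}_{[s,T]}v$. Then $v\ge-6\omega'$ on $[t,T]$. Hence $|y_T|\le50\delta\omega'$ and $|y_s+10\delta v_s|\le60\delta\omega'$.

By (12), both cases have probability $O(\delta^{3/2})$.

*In the interior.* Suppose $3\delta\le t\le T-8\delta$, and put $\omega_s=\sqrt\delta+\operatorname{osc}_{[s,s+5\delta]}v$. For every $s\in[t-3\delta,t-2\delta]$, we have $\omega_s\ge\omega$. Throughout $[s,s+5\delta]$, it follows that $|v|\le6\omega_s$ and $|y|\le20\delta\omega_s$.

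Let $r_i=12\cdot2^i\sqrt\delta$. Since $\delta\le\omega_s^2$, for each such $s$ one of the following events occurs:
$$\mathcal E_{s,i}=\big\{2^i\sqrt\delta\le\omega_s<2^{i+1}\sqrt\delta,\ \ Z_s,Z_{s+5\delta}\in Q_{r_i},\ \ M\le r_i^3\big\},\qquad i\ge0.$$
The interior case thus has probability at most
$$\delta^{-1}\sum_{i\ge0}\int_0^{T-10\delta}P(\mathcal E_{s,i})\,ds.$$

Apply Lemma 3 at time $s+5\delta$, noting that $T-s-5\delta\ge(T-s)/2$. Then condition at time $s$. By (8) and Cauchy–Schwarz,
$$E\big[\Lambda_{s+5\delta}^q\mathbf 1\{\omega_s\ge2^i\sqrt\delta\}\mid\mathcal G_s\big]\le C2^{-6i}\Lambda_s^{q'}.$$
It follows that
$$P(\mathcal E_{s,i})\le C2^{-6i}r_i^{1/2}(T-s)^{-1/4}E\Big[\Lambda_s^{q'};\ Z_s\in Q_{r_i},\ \max_{[0,s]}y\le r_i^3\Big].$$
Lemma 2 bounds the total by $C\delta^{-1}\sum_i2^{-6i}r_i^5\le C\delta^{3/2}$. The assertion about monitors follows from Lemma 1. ∎

**Proposition 2**

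*Proof.* Take $L\ge1$ and put $Y=y-y_0$. In this proof, let $M=\max Y$ and $\hat M=\sup(\hat y-y_0)$. Let $\omega_k=\operatorname{osc}_{[t_k,t_{k+1}]}v$. Let $H_k$ be the event that $Y$ attains its maximum at a point of $[t_k,t_{k+1}]$ where $v=0$. We first show that
$$\sum_kE[\omega_k;H_k]\le C\sqrt\delta/L, \tag{17}$$
with $C$ independent of $L$.

By (16) with $B=0$ and scaling, integrated Brownian motion started in $Q_r$ stays at or below $r^3$ for time $t$ with probability at most $Cr^{1/2}t^{-1/4}$, for all $r,t>0$.

Put $r=\sqrt\delta+\omega_k$. On $H_k$, both endpoint velocities of the step have absolute value at most $\omega_k$. Moreover, $Y$ rises by at most $\delta\omega_k\le r^3$ when followed backward from $t_k$ or forward from $t_{k+1}$.

Bound the law of $v_0$ by $1/L$ times Lebesgue measure. Under the resulting measure, $(v_{t_k},w)$ again has the product of Lebesgue and Wiener measure as its distribution, up to the factor $1/L$. Given $v_{t_k}$ and the increments within the step, the backward and forward paths are independent integrated Brownian motions.

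Their two survival probabilities are at most $Cr^{1/2}t_{k+1}^{-1/4}$ and $Cr^{1/2}(1-t_k)^{-1/4}$. These bounds include the first and last steps, because $r^2\ge\delta$. Integrating over $|v_{t_k}|\le\omega_k$ gives
$$E[\omega_k;H_k]\le\frac CL\,E[r^3]\,t_{k+1}^{-1/4}(1-t_k)^{-1/4}.$$
Since $E[r^3]\le C\delta^{3/2}$, summation proves (17).

*Part 1.* Integrating over $y_0$ gives
$$4L(F_{\hat y}-F)=E[\hat M\wedge4L-M\wedge4L].$$
We always have $\hat M\ge\max_kY_{t_k}\ge M-\delta\sum_k\omega_k\mathbf 1_{H_k}$.

On $\mathcal A=\{\max|w|\le L/2\}$, the velocity lies in $[L/2,5L/2]$. There $M=Y_1$ and $M+\gamma^+\le\hat M\le4L$, where $\gamma=Y_{1-\delta}+\delta v_{1-\delta}-Y_1$. The variable $\gamma$ is centered Gaussian with variance $\delta^3/3$. Cauchy–Schwarz and (17) yield
$$4L(F_{\hat y}-F)\ge\delta^{3/2}\left(\frac1{\sqrt{6\pi}}-\sqrt{\frac{P(\mathcal A^c)}3}-\frac CL\right).$$
The bracket is positive for large $L$.

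*Part 2.* Fix such an $L$. The event $\{v_1<0,\ M<3L\}$ has positive probability, because Wiener measure has full support. On this event, some $H_k$ occurs. By (17) and Markov's inequality, there are $A,p_0>0$, independent of $\delta$, such that with probability at least $p_0$ we have $M<3L$ and some $H_k$ occurs with $\omega_k\le A\sqrt\delta$.

Resample the bridges between the grid states independently, keeping $y_0$ fixed. This gives a path $Y'$ with the same law and the same samples as $Y$. Given the original path, the value of $Y'$ at the midpoint of step $k$ is Gaussian, with variance $\delta^3/192$ and mean
$$\tfrac12(Y_{t_k}+Y_{t_{k+1}})+\tfrac\delta8(v_{t_k}-v_{t_{k+1}}).$$
On the preceding event, this mean is at least $M-\frac54A\delta^{3/2}$. Hence, with probability at least some $c>0$, both $M<3L$ and $\max Y'\ge M+\delta^{3/2}$ hold.

Given such a pair, $y_0$ falls in $(-M-\delta^{3/2},-M)$ with probability $\delta^{3/2}/(4L)$. Exactly one of the two trajectories then collides, so any rule based on their common samples errs on one of them. Their laws are equal, which proves the claim. ∎

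**Proposition 3**

*Proof.* Write $e_{j,k}$ for the components of $\mathbf e_k$, and put
$$\mathcal J_{j,k}=\{e_{j,k}\le0<y_j(t_{k+1})\}.$$
A jump-out at $t_{k+1}$ implies $\mathcal J_{j,k}$ for some $j$. On that event, $|e_{j,k}|\le\delta_k\operatorname{osc}_{[t_k,t_{k+1}]}v_j$. By (12), $J\le C\sum_k\delta_k^{3/2}\le CT\sqrt\delta$. This proves part 1.

For part 2, we first fix $j$ and a bounded weight $W$.

*Step 1: a crossing identity.* Almost surely, $Z$ never visits the origin. To see this, use a uniform grid of $n$ steps. Outside an event negligible in $1/n$, a visit forces $Z$ to lie in $Q_{n^{-2/5}}$ at a neighboring grid point. Lemma 4 with $\beta=3$ bounds the probability by $Cn^{-1/5}$, which tends to zero.

By Lemma 5, $y_0$ and $y_T$ are almost surely nonzero. The zeros of $y$ are therefore interior, simple and finite in number. We claim that
$$\int_0^T\!\!\int_{\mathbb R}D_t^W(0,b)\,db\,dt=E\sum_{t:\,y_t=0}\frac{W_t}{|v_t|}. \tag{18}$$

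Suppose first that $W_t=0$ whenever $|v_t|\le\varepsilon$. Change of variables gives
$$\frac1{2\alpha}\int_0^TW_t\mathbf 1\{|y_t|\le\alpha\}\,dt=\frac1{2\alpha}\int_{-\alpha}^\alpha\ \sum_{t:\,y_t=a,\ |v_t|>\varepsilon}\frac{W_t}{|v_t|}\,da.$$
The inner sum is almost surely continuous at $a=0$.

Let $V$ be the $\frac13$-Hölder constant of $v$. It has all moments, by (8) and Kolmogorov's criterion. By Rolle's theorem, $v$ vanishes between any two times in the sum, so those times are at least $(\varepsilon/V)^3$ apart. The sum thus has an integrable bound independent of $a$.

Take expectations and let $\alpha\to0$, using Lemma 5 on the left. This gives (18) for such $W$. For general $W$, apply the result to $W\vartheta_\varepsilon(|v|)$, where
$$\vartheta_\varepsilon(s)=\min\big(1,(s/\varepsilon-1)^+\big),$$
and use monotone convergence. Lemma 5 shows that both sides of (18) are finite.

*Step 2: weighted jump probabilities.* We claim that, on uniform partitions,
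$$\delta^{-1/2}\sum_kE[W_{t_k};\mathcal J_{j,k}]\longrightarrow\frac1{\sqrt{6\pi}}\,E\sum_{t:\,y_t=0}\frac{W_t\sigma_t}{|v_t|}. \tag{19}$$

Freeze at $s=t_k$, and write $e=y_s+\delta v_s$. Outside a negligible event, $|y_{s+\delta}-\bar y_{s+\delta}|\le\delta^{7/4}$, and $\mathcal J_{j,k}$ implies $|y_s|<\eta/2$.

Restricted to $\{|y_s|<\eta/2\}$, the law of $e$ has a bounded density, by Lemma 5. So does the law of $\bar y_{s+\delta}$, because its conditional density is at most a constant times the Gaussian density with mean $e$ and variance $\sigma_+^2\delta^3/3$. Replacing $y_{s+\delta}$ by $\bar y_{s+\delta}$ therefore gives
$$E[W_s;\mathcal J_{j,k}]=E\left[W_s\,\mathcal N\!\left(\frac{|e|}{\sigma_s\sqrt{\delta^3/3}}\right);\ e\le0,\ |y_s|<\frac\eta2\right]+O(\delta^{7/4}),$$
where $\mathcal N$ is the standard Gaussian upper tail.

Suppose that $\sigma_s$ is replaced here by a constant $\varsigma$. Since $\int_0^\infty\mathcal N=1/\sqrt{2\pi}$, Lemma 5 evaluates the expectation as
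$$\delta^{3/2}\left(\frac{\varsigma}{\sqrt{6\pi}}\int D_s^W(0,b)\,db+o(1)\right).$$
The $o(1)$ term is bounded for all $s$ and tends to zero uniformly for $s$ bounded away from zero.

To handle random $\sigma_s$, take a finite Lipschitz partition of unity $(\chi_i)$ on $[\sigma_-,\sigma_+]$, with each support contained in an interval of endpoint ratio at most $1+\varepsilon$. Apply the last formula to the weights $W\chi_i(\sigma)$, with $\varsigma$ equal to either endpoint. The integrand is increasing in $\varsigma$, so this gives upper and lower bounds. Letting $\varepsilon\to0$ yields
$$E[W_s;\mathcal J_{j,k}]=\delta^{3/2}\left(\frac1{\sqrt{6\pi}}\int D_s^{W\sigma}(0,b)\,db+o(1)\right),$$
with the same uniformity. The integral is bounded and continuous for $s>0$. Convergence of Riemann sums and (18) now give (19).

*Step 3: selecting the first exit.* Outside a negligible event, all constraints satisfy $\sup|\hat y_i-y_i|\le\delta^{5/4}$ and $\max|v_i|\le\delta^{-1/2}$. We work on this event.

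For the upper bound, define the weight
$$W_t^+=1-\vartheta_\varepsilon\Big(\max_i\max_{[0,t]}y_i\Big).$$
For small $\delta$, a jump-out at $t_{k+1}$ implies $W_{t_k}^+=1$. By (19),
$$\limsup_{\delta\to0}\frac J{\sqrt\delta}\le\frac1{\sqrt{6\pi}}\sum_jE\sum_{t:\,y_j(t)=0}\frac{W_t^+\sigma_j(x(t))}{|v_j(t)|}.$$
Let $\varepsilon\to0$, using (18) for domination. Only zeros with no earlier violation remain. Such a zero is simple, so it has positive velocity and occurs at $\tau$. The right side therefore tends to $\kappa$. This also shows that $\kappa$ is finite, and that it is positive when $P(0<\tau<T)>0$.

For the lower bound, fix $\ell>0$, write $t'=(t-\ell)^+$, and define
$$W_{j,t}^-=\vartheta_\varepsilon\Big(-\max_{[0,t']}y_j\Big)\,\vartheta_\varepsilon\Big(\min_{[t',t]}v_j\Big)\prod_{i\ne j}\vartheta_\varepsilon\Big(-\max_{[0,t]}y_i\Big).$$
These are weights, by (8).

Suppose that $\mathcal J_{j,k}$ occurs and $W_{j,t_k}^->0$. Then $y_j\le-\varepsilon$ until $(t_k-\ell)^+$. After that, $y_j$ increases to $y_j(t_k)=e_{j,k}-\delta v_j(t_k)\le-\delta\varepsilon$. For small $\delta$, we have $\delta^{5/4}<\delta\varepsilon$, so $\hat y_j<0$ on $[0,t_k]$. Since $e_{j,k}\le0$, the process $\hat y_j$ remains non-positive on $[t_k,t_{k+1})$.

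For small $\delta$, all other components of $\hat{\mathbf y}$ are negative on $[0,t_{k+1}]$. Thus the first exit is a jump-out at $t_{k+1}$ through constraint $j$ alone. These events are disjoint as $(j,k)$ varies, and (19) gives
$$\liminf_{\delta\to0}\frac J{\sqrt\delta}\ge\frac1{\sqrt{6\pi}}\,E\left[W_{j_*,\tau}^-\,\frac{\sigma_{j_*}(x(\tau))}{v_{j_*}(\tau)};\ 0<\tau<T\right].$$
On $\{0<\tau<T\}$, almost surely no constraint vanishes before $\tau$, only $j_*$ vanishes at $\tau$, and $v_{j_*}(\tau)>0$. Hence $W_{j_*,\tau}^-\to1$ as first $\varepsilon\to0$ and then $\ell\to0$. Fatou's lemma completes the proof of (6). ∎
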